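# A Short Convergence Proof for Diminishing Smoothing in MRF Energy Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Savchynskyy, Schmidt, Kappes and Schnörr solve the linear programming relaxation of MRF energy minimization by ascent on a smoothed dual, letting the duality gap control the smoothing. Their main theorem asserts convergence to the optimum of the non-smooth dual. We give a short, self-contained proof based on three monotone sequences and one entropy identity.

Read literally, the theorem is false. It needs the joint continuity of the ascent step, which the original proof uses, and a non-degeneracy condition, which every continuous positive smoothing rule satisfies. We prove the full conclusion under these two conditions and show that neither can be omitted. Both hold for smoothed TRW-S with the worst-case rule of the original paper.

## 1 INTRODUCTION

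A most probable labeling of a pairwise Markov random field is a solution of

$$\min_{x\in\mathcal X}\Big\{\sum_{v\in\mathcal V}\theta_v(x_v)+\sum_{uv\in\mathcal E}\theta_{uv}(x_u,x_v)\Big\}.\tag{1}$$

The linear programming (LP) relaxation of (1) has a non-smooth dual, on which coordinate ascent can stall. One remedy is to smooth the dual and lower the smoothing parameter $\rho$ during the run. Two kinds of schedules have been studied.

(i) **Prescribed schedules** are fixed in advance. For the related Sinkhorn algorithm they are analyzed by Chizat [5] and by Lipinski and Buze [6].

(ii) **Gap-driven schedules** compute $\rho$ from the current duality gap. Savchynskyy et al. [1] introduced them for (1), and Haller and Savchynskyy [4] use one for independent set problems.

Our subject is the convergence theorem [1, Thm. 4], whose original proof is the only one we know. That proof imports a primal bound from [2]. It asserts continuity of a primal estimate defined by transportation problems, whose stability is studied in [3]. It also takes for granted that the iterates follow the smoothed optima as $\rho$ changes, both when $\rho$ has a positive limit and when $\rho\to0$. Under the printed hypotheses, this can fail in both cases.

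Our starting point is that an ascent step and a decrease of $\rho$ both raise the smoothed dual value. That value therefore converges, and it is enough to inspect a single cluster point.

**Contribution.**

1. We prove the theorem, with its regularity conditions made explicit, directly from the definitions. The proof needs no strong duality, no sensitivity analysis of linear programs and no convergence theorem for fixed $\rho$. It also gives finite termination.
2. We check the hypotheses for smoothed TRW-S by one computation.
3. We give two counterexamples to the literal statement, one for each condition.

Ruling out a positive limit of $\rho$ by contradiction is the idea of [1]. The cluster point argument is Zangwill's [7]. The identities (4) and (9) are standard [9], and the correction (8) is in the spirit of the rounding in [8].

**Paper Organization.** Section 2 fixes the setting, and Section 3 bounds the primal estimate. Section 4 proves convergence. Section 5 gives the counterexamples, and Section 6 concludes.

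## 2 PRELIMINARIES

The setting is that of [1]. The edge set of a finite graph $(\mathcal V,\mathcal E)$ is partitioned into two forests $\mathcal E^1,\mathcal E^2$. The label sets $\mathcal X_v$ are finite, $\mathcal X=\prod_v\mathcal X_v$, and the potentials $\theta$ are real. We exclude the trivial case $|\mathcal X|=1$.

The *local polytope* $\mathcal L$ consists of the families $\mu$ of probability distributions $\mu_v,\mu_{uv}$ in which each $\mu_{uv}$ has marginals $\mu_u,\mu_v$. The relaxation minimizes $E(\mu)=\langle\theta,\mu\rangle$ over $\mathcal L$. For $\lambda\in\Lambda=\prod_v\mathbb R^{\mathcal X_v}$ put

$$E^i(\lambda,x)=\sum_{v\in\mathcal V}\Big(\tfrac12\theta_v(x_v)\pm\lambda_v(x_v)\Big)+\sum_{uv\in\mathcal E^i}\theta_{uv}(x_u,x_v),$$

with $+$ for $i=1$ and $-$ for $i=2$. The dual objective is $U(\lambda)=\sum_i\min_xE^i(\lambda,x)$.

**Smoothed Dual.** For $\rho>0$ define

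$$Z^i=\sum_xe^{-E^i(\lambda,x)/\rho},\qquad \tilde U_\rho(\lambda)=-\rho\log(Z^1Z^2),\qquad \Delta(\rho)=2\rho\log|\mathcal X|.$$

Let $\nu^i_v,\nu^i_{uv}$ be the marginals of the Gibbs distribution $p^i(x)=e^{-E^i(\lambda,x)/\rho}/Z^i$. They are strictly positive and continuous in $(\rho,\lambda)$. The function $\tilde U_\rho$ is concave, and differentiation gives

$$\nabla_{\lambda_v}\tilde U_\rho=\nu^1_v-\nu^2_v.\tag{2}$$

Note that $(Z^i)^\rho$ is the $\ell_{1/\rho}$-norm of the positive vector $e^{-E^i(\lambda,\cdot)}$. Since $\|\cdot\|_q$ decreases in $q\in(0,\infty]$,

$$\tilde U_\rho\le\tilde U_{\rho'}<U\qquad\text{for }0<\rho'\le\rho.\tag{3}$$

**Weak Duality.** Let $\mu\in\mathcal L$. Suppose that, for $i=1,2$, a distribution $q^i$ on $\mathcal X$ has the marginals $\mu_w$ for all $w\in\mathcal V\cup\mathcal E^i$. The terms containing $\lambda$ then cancel, and

$$E(\mu)=\sum_{i=1}^2\sum_xq^i(x)E^i(\lambda,x).\tag{4}$$

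Such $q^i$ always exist. Root each tree of $(\mathcal V,\mathcal E^i)$, draw each root label from its node marginal, and draw the label of each child $v$ of $u$ from $\mu_{uv}(x_u,\cdot)/\mu_u(x_u)$. An average is at least the minimum, so

$$U(\lambda)\le E(\mu)\qquad\text{for all }\lambda\in\Lambda,\ \mu\in\mathcal L.\tag{5}$$

**Compactness.** Adding a constant to any $\lambda_v$ changes none of $U,\tilde U_\rho,p^i$. Let $\bar\Lambda$ be $\Lambda$ modulo these shifts, with the norm $\|\lambda\|=\sum_v(\max\lambda_v-\min\lambda_v)$. Evaluate $E^1$ at labels minimizing each $\lambda_v$, and $E^2$ at labels maximizing it. This gives

$$U(\lambda)\le\sum_{w\in\mathcal V\cup\mathcal E}\max|\theta_w|-\|\lambda\|.\tag{6}$$

Hence the superlevel sets of $U$ are compact in $\bar\Lambda$.

## 3 UPPER BOUND ESTIMATION

The primal estimate of [1] fixes the node marginals $m_v=(\nu^1_v+\nu^2_v)/2$ and chooses the cheapest compatible edge marginals. Its energy, written $E(\hat\mu_\rho(\lambda))$ there, is

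$$P_\rho(\lambda)=\min\{E(\mu):\ \mu\in\mathcal L,\ \mu_v=m_v\text{ for all }v\}.\tag{7}$$

We only need to bound this minimum from above, so one feasible point suffices.

**Lemma 1** *If $\rho^*>0$ and $\lambda^*$ maximizes $\tilde U_{\rho^*}$, then*

$$\limsup_{(\rho,\lambda)\to(\rho^*,\lambda^*)}P_\rho(\lambda)\le\tilde U_{\rho^*}(\lambda^*)+\Delta(\rho^*),$$

*where $(\rho,\lambda)=(\rho^*,\lambda^*)$ is allowed in the limit.*

**Proof.** Define $\mu$, as a continuous function of $(\rho,\lambda)$, by

$$\mu_v=m_v,\qquad \mu_{uv}=\nu^i_{uv}-\nu^i_u\otimes\nu^i_v+m_u\otimes m_v\quad(uv\in\mathcal E^i).\tag{8}$$

The row and column sums of $\mu_{uv}$ are $m_u$ and $m_v$. At $(\rho^*,\lambda^*)$, equation (2) gives $\nu^1_v=\nu^2_v=m_v$, so there $\mu_{uv}=\nu^i_{uv}>0$. Throughout a neighborhood, $\mu$ is therefore feasible in (7), and $P_\rho(\lambda)\le E(\mu)$.

It remains to evaluate $E(\mu)$ at $(\rho^*,\lambda^*)$, where (4) applies with $q^i=p^i$. Substitute $E^i=-\rho^*\log Z^i-\rho^*\log p^i$ to obtain

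$$E(\mu)=\tilde U_{\rho^*}(\lambda^*)+\rho^*\big(H(p^1)+H(p^2)\big).\tag{9}$$

Each entropy $H(p^i)=-\sum_xp^i(x)\log p^i(x)$ is at most $\log|\mathcal X|$. □

## 4 DIMINISHING SMOOTHING

### 4.1 THE CONVERGENCE THEOREM

The scheme uses ascent steps $\psi_\rho:\Lambda\to\Lambda$ and a smoothing rule $F$. As is implicit in [1], we take $F(b,a)>0$ for $b>a$, so that the smoothing parameter stays positive.

**Algorithm 1** Diminishing smoothing [1].

- Choose $\lambda^0\in\Lambda$ and $\rho^0>0$, and set $b^0=P_{\rho^0}(\lambda^0)$.
- For $t=0,1,\dots$, writing $a^t=\tilde U_{\rho^t}(\lambda^t)$:
  1. Stop if $b^t-U(\lambda^t)<\varepsilon$.
  2. $\rho^{t+1}=\min\{\rho^t,F(b^t,a^t)\}$.
  3. $\lambda^{t+1}=\psi_{\rho^{t+1}}(\lambda^t)$.
  4. $b^{t+1}=\min\{b^t,P_{\rho^{t+1}}(\lambda^{t+1})\}$.

Statements about limits refer to the run without the stopping test.

**Definition 1 ([1])** *The mapping $\psi$ is* optimizing *if*

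*(i) for each fixed $\rho>0$, the iterates of $\psi_\rho$ from any starting point converge to the set of maximizers of $\tilde U_\rho$;*

*(ii) $\tilde U_\rho(\psi_\rho(\lambda))\ge\tilde U_\rho(\lambda)$, with equality only if $\lambda$ maximizes $\tilde U_\rho$;*

*(iii) $\psi_\rho(\lambda)$ is continuous in $\rho$ for each $\lambda$.*

Theorem 4 of [1] asserts that $\lambda^t$ converges to the optimum of $U$ if $\psi$ is optimizing and

$$\Delta\big(F(b^t,a^t)\big)\le\kappa\,(b^t-a^t)\qquad\text{for all }t,\tag{10}$$

where $\kappa=1/2$ and the inequality is strict unless $b^t=a^t$. We make two regularity conditions explicit.

**(R1)** *$\psi$ induces a continuous map $(0,\infty)\times\bar\Lambda\to\bar\Lambda$.*

**(R2)** *$F$ is bounded away from zero near each point $(b,a)$ with $b>a$.*

The original proof already works with (R1). It invokes continuity of $\psi$ in both arguments, and it treats the smoothed maximizer as a single point, which requires identifying shifts. Condition (R2) is automatic for continuous $F$. Section 5 shows that the assertion is false if either condition is left out.

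**Theorem 1** *Let $\psi$ satisfy (ii) and (R1), and let (10) hold for some $\kappa\in(0,1)$. Then $\rho^t\to0$. If (R2) also holds, then:*

- *$U(\lambda^t)$ and $b^t$ both converge to $\max U=\min_{\mathcal L}E$;*
- *the distance from $\lambda^t$ to the set of maximizers of $U$ tends to zero;*
- *Algorithm 1 stops for every $\varepsilon>0$.*

**Proof.** By (3) and (5),

$$a^t<U(\lambda^t)\le\max U\le\min_{\mathcal L}E\le b^t.\tag{11}$$

The sequences $b^t$ and $\rho^t$ are non-increasing. The sequence $a^t$ is non-decreasing, because (ii) and (3) give $a^{t+1}\ge\tilde U_{\rho^{t+1}}(\lambda^t)\ge a^t$. So the three sequences have limits $a\le b$ and $\rho^*\ge0$. Since $U(\lambda^t)\ge a^0$, the iterates stay in a compact subset of $\bar\Lambda$ by (6).

Suppose $\rho^*>0$, and let $\lambda^*$ be a cluster point of the iterates in $\bar\Lambda$. Along a subsequence converging to it, (R1) gives

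$$\tilde U_{\rho^*}(\lambda^*)=\lim a^t=a=\lim a^{t+1}=\tilde U_{\rho^*}\big(\psi_{\rho^*}(\lambda^*)\big).\tag{12}$$

By (ii), $\lambda^*$ maximizes $\tilde U_{\rho^*}$. As $b\le P_{\rho^t}(\lambda^t)$ for all $t$, Lemma 1 gives the first inequality in

$$b-a\le\Delta(\rho^*)\le\kappa\,(b-a).$$

The second follows from step 2 and (10). Since $\kappa<1$, this forces $\Delta(\rho^*)=0$, a contradiction. Hence $\rho^*=0$.

Step 2 now shows that $\inf_tF(b^t,a^t)=0$. These values are positive and $(b^t,a^t)\to(b,a)$, so (R2) implies $a=b$. All terms of (11) thus have the same limit, which proves the first and third claims. Every cluster point of the iterates then maximizes $U$, and compactness gives the second claim. □

Property (i) and strictness in (10) were not used. The same argument covers three variants.

**Better Primal Bounds.** Step 4 may also include the energies of other points of $\mathcal L$, such as rounded labelings. The proof is unchanged.

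**Discontinuous Steps.** If $F$ is rounded down to an integer power of 2, property (i) can replace (R1). Indeed, $\rho^*>0$ then makes $\rho^t$ eventually constant, so $\lambda^*$ is a maximizer by (i). This version applies to every mapping in Definition 1.

**Degenerate Rules.** If (ii) and (R1) extend to $\rho=0$, with $\tilde U_0=U$, then $\lambda^t$ converges to the optimal set without (R2). Indeed, $0\le U-\tilde U_\rho\le\Delta(\rho)$ by the definition of $Z^i$. So (12) holds at $\rho^*=0$, and every cluster point maximizes $U$.

### 4.2 SMOOTHED TRW-S WITH THE WORST-CASE RULE

Smoothed TRW-S (S-TRWS) [10, 1] sweeps through the nodes in a fixed order and applies the exact block maximization

$$\lambda_v\leftarrow\lambda_v+\frac\rho2\log\frac{\nu^1_v}{\nu^2_v}.\tag{13}$$

(The factor $\rho$ is not displayed in [1, (13)].) The worst-case rule of [1] is

$$F(b,a)=\frac{b-a}{4\gamma\log|\mathcal X|},\qquad\gamma>1.\tag{14}$$

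**Corollary 1** *All conclusions of Theorem 1 hold when $\psi$ consists of a fixed positive number of S-TRWS sweeps and $F$ is given by (14).*

**Proof.** Rule (14) satisfies (R2), and it satisfies (10) with $\kappa=1/(2\gamma)$. Update (13) is continuous in $(\rho,\lambda)$ and commutes with shifts, which gives (R1).

The update multiplies both $Z^1$ and $Z^2$ by $\sum_{x_v}\sqrt{\nu^1_v(x_v)\nu^2_v(x_v)}$. By the Cauchy–Schwarz inequality, this factor is less than 1 unless $\nu^1_v=\nu^2_v$, in which case $\lambda$ does not move. So a sweep strictly increases $\tilde U_\rho$ unless the gradient (2) vanishes at its starting point. By concavity, (ii) follows. □

## 5 COUNTEREXAMPLES

Take one node with two labels, no edges and $\theta=0$. Write $z=\lambda(1)-\lambda(2)$. Then $b^t=0$, $U=-|z|$ and $\tilde U_\rho=-G(\rho,z)$, where

$$G(\rho,z)=\rho\log\big(2+2\cosh(z/\rho)\big),\qquad |z|<G(\rho,z)\le|z|+2\rho\log2.$$

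The function $G$ is strictly increasing in $|z|$, and non-decreasing in $\rho$ by (3). Both $U$ and $\tilde U_\rho$ are maximized exactly at $z=0$. Each example below satisfies all printed hypotheses of [1, Thm. 4].

**Condition (R2) Cannot Be Omitted.** The mapping $\psi_\rho(\lambda)=e^{-\rho}\lambda$ is optimizing and satisfies (R1). Put

$$\rho^t=2^{-t},\qquad z^t=2\exp(2^{-t}),\qquad g^t=G(\rho^t,z^t)>2.$$

The numbers $g^t$ strictly decrease. We may therefore set $F(0,-g^t)=2^{-t-1}$ and use (14) at all other points with $b>a$. Inequality (10) holds strictly with $\kappa=1/2$, since

$$\Delta(2^{-t-1})\le\log2<g^t/2.$$

As $z^{t+1}=e^{-\rho^{t+1}}z^t$, Algorithm 1 generates exactly these sequences. Thus $\rho^t\to0$, but $U(\lambda^t)\to-2<\max U$. Summable schedules cause a similar failure for the Sinkhorn algorithm [6, Prop. 4].

**Condition (R1) Cannot Be Omitted.** Use rule (14) with $\gamma=2$, and put

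$$z^t=1+2^{-t},\qquad\rho^0=1,\qquad\rho^{t+1}=\frac{G(\rho^t,z^t)}{8\log2}.$$

We have $\rho^1\le(2+2\log2)/(8\log2)<1$, so $\rho^t$ strictly decreases by induction.

Choose continuous functions $h_t:\mathbb R\to[0,1]$ with pairwise disjoint supports and $h_t(\rho^{t+1})=1$. Choose $k_t$ in the same way, with $k_t(z^t)=1$. Define

$$\psi_\rho(\lambda)=c(\rho,z)\,\lambda,\qquad c(\rho,z)=\sum_{t\ge0}\frac{z^{t+1}}{z^t}\,h_t(\rho)\,k_t(z).$$

Fixing either argument leaves at most one summand. Hence $\psi$ is continuous in each argument separately, and $0\le c(\rho,z)\le\sup_{z'}c(\rho,z')<1$ for each $\rho$. So $\psi$ is optimizing. Yet Algorithm 1 generates $(\rho^t,z^t)$, and $U(\lambda^t)\to-1<\max U$.

Even joint continuity on $\Lambda$ is insufficient if shifts are not respected. Let $s=\lambda(1)+\lambda(2)$, and choose $k_t$ instead with support in $[t-\frac13,t+\frac13]$ and $k_t(t)=1$. The sum defining $c$ is then locally finite, so $(z,s)\mapsto(c(\rho,s)z,\,s+1)$ is jointly continuous and optimizing. Starting at $s=0$, it produces the same sequences $(\rho^t,z^t)$.

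## 6 CONCLUSIONS

Gap-driven smoothing converges because the smoothed dual value is monotone along the whole run. At a positive limit of the smoothing parameter, the remaining gap would be at most the entropy bound $\Delta(\rho^*)$, while the rule keeps that bound below a fixed fraction of the gap. This proves the main theorem of [1] under two regularity conditions without which it is false. For S-TRWS with the worst-case rule, no additional assumption is needed.
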